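\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=20truemm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}

\title{Cycles of Trust and Fraud when Buyers Must Learn What Ratings Are Worth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how far a for-profit reputation institution can steer a market whose users cannot see its policy. Good and bad sellers play a trust game with buyers, and both populations adapt by imitation and mutation. A platform earning a fixed commission turns noisy evidence into ratings by any time-dependent rule, on any finite scale. For infinite populations, identical buyer preferences, and finite evidence informative enough to support trade, we determine the set of long-run outcomes in the limit of rare mutation. It is an explicit polytope. No policy leaves it, and two ratings suffice to approach each of its points when nearly all buyers initially follow the ratings. From such states, the policy that maximizes average revenue has a sharp threshold in the speed at which buyers learn. Above the threshold a stationary market is optimal, and with binary evidence no manipulation beats the honest equilibrium. Below it, every nearly optimal policy repeatedly drives good sellers almost to extinction and then restores them. At low but positive speeds the optimum leaves buyers no surplus. We find the exact threshold for a penalty on fraudulent sales to align the platform with buyers at every speed. Cycles can also be useful: when buyer preferences are widely dispersed, they can sustain trade in markets where stationary policies sustain almost none.
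\end{abstract}

\section{Introduction}

Trade among strangers often depends on an institution that reports who can be trusted \cite{milgrom,dellarocas}. When the institution is paid for each sale, it has a stake in what it reports. Its users have one natural defense, which is to stop believing it. A basic question for the theory of social evolution is how much discipline this defense provides.

Chiba-Okabe and Plotkin \cite{cp} brought the incentives of such an institution into an evolutionary trust game. In their model a platform chooses the accuracy of a binary rating, sellers imitate their more successful peers, and buyers respond rationally. They argue that commissions reward rating inflation, a phenomenon documented in online markets \cite{filippas}, and that the need to retain good sellers limits it. Their platform chooses its policy once, and their buyers know both that policy and the share of good sellers. The institution therefore takes no hidden action. This leaves open what it can do when it may change its policy unannounced, and buyers must discover from experience whether ratings deserve attention.

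Several lines of research bear on this question. Masuda and Nakamura \cite{masuda} let buyers and sellers coevolve under a fixed reputation system. Bayesian persuasion \cite{kg} and its extensions to moral hazard \cite{bk,ss} optimize a rating system for users in equilibrium. Cycles of building and spending a reputation arise when Bayesian observers are unsure of an agent's type \cite{mathis,liu}, whereas Arcaklioglu and Eksin \cite{ae} find that cycles do not pay for a sender with a slowly adjusting credibility score and exogenous product quality. In the theory of learning, a strategic player can exploit certain no-regret algorithms \cite{braverman,deng,lin}. Deng, Schneider and Sivan \cite{deng} reduce this task to a control problem for cumulative payoffs, but optimal play is intractable in general \cite{assos}. Zhang, Du and Dong \cite{zhang} study which states of interacting learners can be reached, without optimizing payoffs. To our knowledge, the long-run problem of an institution facing two coevolving populations in a trust game has not been solved.

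We solve it here for imitation with rare mutation. We keep the trust game and the commission of \cite{cp}, let buyers evolve as sellers do, and allow any finite body of noisy evidence, any finite rating scale, and any time-dependent policy. We assume that buyers have identical preferences and that the evidence is informative enough to reward good sellers. The long-run outcomes then form a polytope, which depends on the evidence through only three numbers (Theorem~\ref{thm:set}). The bound holds from every initial state. We show that it is attained from states in which nearly all buyers follow the ratings.

This description gives the platform's best long-run revenue in closed form at every learning speed (Theorem~\ref{thm:opt}). When buyers learn quickly, the best outcome is stationary, and with binary evidence it is the outcome of honest reporting. This differs from the conclusion of \cite{cp}, for a reason we explain below. When buyers learn slowly, the platform does strictly better by cycling. It inflates ratings until good sellers almost vanish, cracks down just before buyers stop buying, and then rebuilds their trust. At a positive learning speed, which we identify, the buyers' surplus reaches zero.

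We also find that institutional moral hazard can be contained. Forfeiting part of the commission on fraudulent sales makes the buyers' best outcome optimal for the platform. With binary evidence, a rival that publishes the evidence removes the gain from cycling (Theorem~\ref{thm:remedy}). Finally, when buyers differ in their tolerance for risk, the advantage of cycles over stationary policies can be arbitrarily large, and it can be obtained with almost no fraud (Theorem~\ref{thm:het}).

\section{Model}

We consider one platform and infinite populations of sellers and buyers. Payoffs are those of \cite{cp}. A purchase from a good seller gives the buyer $r$ and the seller $r-c$. A purchase from a bad seller, which we call fraudulent, gives the buyer $-1$ and the seller $1-c$. The platform collects $c$ on either sale, where $0<c<r<1$, and all payoffs are zero without a sale. We omit inactive sellers, who never earn more than active ones. Let $x$ be the share of good sellers and $\rho=(r-c)/(1-c)$ the ratio of the two margins.

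At each encounter the platform sees evidence $\omega$ from a finite set $\Omega$. It is drawn from $P_G$ or $P_B$ according to the seller's type. Throughout, both distributions have full support, and
\begin{equation}\label{eq:viable}
\rho P_G(\omega)>P_B(\omega)\quad\text{for some }\omega .
\end{equation}
Without this condition no rating system can give good sellers an advantage. Let
\[
Z=\Big\{\Big(\sum_\omega P_G(\omega)\sigma(\omega),\ \sum_\omega P_B(\omega)\sigma(\omega)\Big):\ \sigma\in[0,1]^\Omega\Big\}
\]
be the polygon of probabilities with which good and bad sellers can pass a randomized test of the evidence. For \emph{binary evidence}, favorable with probabilities $\alpha_0$ and $\beta_0<\rho\alpha_0$ for the two types, $Z$ is the cost-free set of accuracies in \cite{cp}.

The platform displays one of $K\ge2$ ratings. A \emph{policy} specifies, measurably in time, a randomized map from evidence to ratings. Since the dynamics are deterministic, this includes rules that respond to the whole history of the market. A buyer's strategy $s$ is the set of ratings at which it buys, and $y_s$ is the frequency of that strategy. We single out two ratings $\hat G$ and $\hat B$, and call a buyer a \emph{follower} if it buys at $\hat G$ and not at $\hat B$.

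Let $a_s$ and $b_s$ be the current probabilities that strategy $s$ buys from a good and from a bad seller. Its payoff is $u_s=rxa_s-(1-x)b_s$. Write
\[
(a,b)=\sum_s y_s(a_s,b_s)\in Z,\qquad \bar u=\sum_s y_su_s,\qquad \Delta=\rho a-b .
\]
The payoff advantage of good sellers is $(1-c)\Delta$. Absorbing the factor $1-c$ into the unit of time, we let both populations follow replicator equations with mutation:
\begin{equation}\label{eq:dyn}
\dot x=x(1-x)\Delta+\eps\big(\tfrac12-x\big),\qquad
\dot y_s=\gamma\,y_s(u_s-\bar u)+\eps\big(2^{-K}-y_s\big).
\end{equation}
Here $\eps$ is the rate at which individuals adopt a random strategy, and $\gamma>0$ is the speed of learning among buyers relative to sellers. Small $\gamma$ is plausible when each buyer trades far less often than each seller. We fix all other parameters, let $\eps\to0$, and write $L=\log(1/\eps)$.

An \emph{outcome} is a limit point, as $T\to\infty$, of
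\begin{equation}\label{eq:flow}
(g,f,g',f')=\frac1T\int_0^T\big(xa,\ (1-x)b,\ x(1-a),\ (1-x)(1-b)\big)\,dt .
\end{equation}
Thus $g$ and $f$ are the rates of good-faith and fraudulent sales, while $g'$ and $f'$ are the rates at which good and bad sellers are refused. The platform's revenue is $\Pi=c(g+f)$, the buyers' utility is $U^b=rg-f$, and total surplus is $2rg$.

\section{Results}

\subsection*{Long-Run Outcomes of the Market}

Let $a^*=\max\{a:(a,b)\in Z,\ \Delta\ge0\}$ be the highest rate at which good sellers can sell while earning at least as much as bad ones. It lies in $(0,1)$. Define
\[
k=\frac{1-a^*}{a^*},\qquad \theta=\frac{\rho a^*}{1-\rho a^*},\qquad
\nu=\max_{(a,b)\in Z,\ \Delta\ge0}\frac{\Delta}{1-b},\qquad \mu=\frac{\nu}{\gamma}.
\]
These numbers are positive, and $k\theta<1$. For binary evidence, with $\ell=(1-\alpha_0)/(1-\beta_0)$,
\begin{equation}\label{eq:binary}
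k=\frac{\ell(1-\rho)}{1-\ell},\qquad \theta=\frac{\rho(1-\ell)}{1-\rho},\qquad \nu=\frac{\rho\alpha_0-\beta_0}{1-\beta_0}.
\end{equation}
Let $\cP_\gamma$ be the set of probability vectors $(g,f,g',f')$ such that, for some $n\in[0,f']$,
\begin{equation}\label{eq:poly}
g'\ge kg,\qquad f\le rg,\qquad f\le\theta f'+(\mu-\theta)n,\qquad f'\ge rg'+(1-\mu)_+\,n ,
\end{equation}
where $u_+=\max(u,0)$. Let $\cP_\infty$ be the subset obtained with $n=0$. A \emph{crash} is an excursion of $x$ below $1/L$ that reaches $\eps L$ and then returns to $1/L$.

\begin{theorem}\label{thm:set}
Fix $r$, $c$, evidence satisfying \eqref{eq:viable}, $K\ge2$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] For every $\eta>0$ and all sufficiently small $\eps$, every outcome of every policy, from every initial state, is within $\eta$ of $\cP_\gamma$. If there are only finitely many crashes, and in particular if $x(t)$ converges, it is within $\eta$ of $\cP_\infty$.
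\item[(b)] For every $x_0\in(0,1)$ there is $h_0>0$ with the following property. Suppose $x(0)=x_0$ and a share at least $1-h_0$ of buyers are initially followers. For every $\eta>0$ and all sufficiently small $\eps$, each point of $\cP_\gamma$ is within $\eta$ of the unique outcome of some policy. This policy uses only $\hat G$ and $\hat B$, and makes $x(t)$ eventually periodic.
\end{enumerate}
\end{theorem}

The first inequality in \eqref{eq:poly} says that deterrence with noisy evidence requires refusing some good sellers. The second says that buyers do at least as well as by never buying.

The other two describe crashes. Mutation keeps every strategy at a frequency of order at least $\eps$. Restoring good sellers from this level takes about $L/\nu$ refusals, \emph{however long} the preceding wave of fraud lasted. Buyers who never purchase, starting from the same level, become common only after about $L/\gamma$ fraudulent sales. A crash therefore yields up to $\mu$ fraudulent sales per refusal, compared with $\theta$ at other times, and $n$ is the rate of refusals used for recovery. The last inequality says that buyers do at least as well as by always buying. Warnings that are justified during a crash help to keep later warnings credible. Buyers retain only $L/\gamma$ of this experience, however, so part of it is lost when $\mu<1$.

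\subsection*{Platform Incentives}

\subsubsection*{Stationary markets}

Revenue has a unique maximum on $\cP_\infty$, at the outcome $z_0$ proportional to $(1,\ rk\theta,\ k,\ rk)$. The platform can approach it with $x$ eventually constant (see Methods). The odds of a sale and the revenue there are
\[
Q_0=\frac{1+rk\theta}{(1+r)k},\qquad \Pi_0=\frac{cQ_0}{1+Q_0}.
\]
With binary evidence, $z_0$ is the equilibrium under honest ratings. The share of good sellers is $1/(1+r\ell)$, as in \cite{cp}, and buyers are indifferent after a bad rating. The revenue is
\[
\Pi_0=c\cdot\frac{1-\ell}{1-\rho\ell}\cdot\frac{1+r\rho\ell}{1+r\ell},
\]
which \emph{decreases} with the false-positive rate. The opposite sign in \cite{cp} comes from computing revenue as though indifferent buyers purchase with probability $1/2$. Sellers are at rest only when that probability makes $\Delta=0$, and it must adjust when accuracy changes. Once it does, inflation brings no gain in a stationary market with binary evidence.

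\subsubsection*{Optimal policies}

Define the threshold
\[
\mu_*=\theta\quad\text{if }\theta\ge1,\qquad\qquad \mu_*=\frac{Q_0}{1-\theta+Q_0}\in(\theta,1)\quad\text{if }\theta<1 .
\]

\begin{theorem}\label{thm:opt}
Under the assumptions of Theorem~\ref{thm:set}, let $\mu\ne\mu_*$. Revenue has a unique maximizer on $\cP_\gamma$. It is proportional to $(1,\ \phi,\ k,\ rk+\psi)$, with $\phi$ and $\psi$ as follows.
\begin{enumerate}
\item[(a)] If $\gamma>\nu/\mu_*$, then $\phi=rk\theta$ and $\psi=0$, so the maximizer is $z_0$.
\item[(b)] If $\gamma<\nu/\mu_*$, the maximal revenue exceeds $\Pi_0$, and
\[
\phi=r\min\{1,\ k\max(1,\mu)\},\qquad
\psi=\begin{cases}0&\text{if }\mu\ge1,\\[2pt] \dfrac{(\phi-rk\theta)(1-\mu)}{\mu(1-\theta)}&\text{if }\mu<1.\end{cases}
\]
\item[(c)] In particular, if $\gamma\le\nu\min(1,k)$, the maximal revenue is $ca^*$, a share $r/(1+r)$ of sales is fraudulent, and $U^b=0$.
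\end{enumerate}
From the initial states of Theorem~\ref{thm:set}(b), the supremum of revenue over policies tends to this maximum as $\eps\to0$. Any outcomes whose revenue tends to the maximum converge to the maximizer. In case (b), their trajectories have infinitely many crashes once $\eps$ is small.
\end{theorem}

The cycle that achieves case (b) has three stages. The platform first gives almost every seller a good rating, and continues to do so after good sellers have become as rare as mutation allows. It then applies the test that attains $\nu$ until good sellers recover. Finally it runs a market of sufficient quality for buyers to regain their trust. Almost all buyers follow the ratings throughout, because each stage ends before any other strategy becomes common.

\subsection*{Social utility for market participants}

At the platform's optimum $U^b=g(r-\phi)$ and $g=1/(1+\phi+(1+r)k+\psi)$. In case (b) we have $\phi>rk\theta$. Buyer utility, the earnings $(r-c)g$ of good sellers, and total surplus are then all lower than at $z_0$. Table~\ref{tab} shows the size of these effects.

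\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Speed of buyer learning & Sales $g+f$ & Fraudulent share & Buyer utility & Total surplus\\
\midrule
$\gamma>\nu/\mu_*\approx0.144$ & 0.547 & 16\% & 0.298 & 0.777\\
$\gamma=\nu\approx0.098$ & 0.595 & 31\% & 0.161 & 0.695\\
$\gamma\le\nu k\approx0.053$ & 0.651 & 46\% & 0 & 0.598\\
\bottomrule
\end{tabular}
\caption{\small The platform's optimum in the limit of rare mutation, from Theorem~\ref{thm:opt}. Parameters: $r=0.85$, $c=0.72$, $\alpha_0=0.6$, $\beta_0=0.2$, as in a simulation of \cite{cp}.}
\label{tab}
\end{table}

Because Theorem~\ref{thm:set} describes all outcomes, it also shows how to change the platform's choice. Suppose that the rate of fraud can be audited, and that the platform forfeits to a third party a share $\tau$ of its commission on fraudulent sales. It then maximizes $g+(1-\tau)f$.

\begin{theorem}\label{thm:remedy}
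Under the assumptions of Theorem~\ref{thm:set}, let $\tau_*=(1+r)k/(1+(1+r)k)$.
\begin{enumerate}
\item[(a)] If $\tau>\tau_*$, then for every $\gamma$ the platform's unique optimum in $\cP_\gamma$ is proportional to $(1,0,k,rk)$. This outcome has no fraud, and it maximizes both buyer utility and total surplus. If $\tau<\tau_*$ and $\gamma\le\nu\min(1,k)$, the unique optimum is still that of Theorem~\ref{thm:opt}(c).
\item[(b)] Suppose that evidence is binary and a rival publishes it, so that buyers have one more strategy: buy exactly when the evidence is favorable. Then for every $\gamma$ all outcomes approach $\cP_\infty$ as $\eps\to0$, and revenue is at most $\Pi_0+o(1)$.
\end{enumerate}
\end{theorem}

The threshold $\tau_*$ is always less than the full commission. In the example it is about one half.

\subsection*{Heterogeneous buyers}

So far cycles have raised revenue at the buyers' expense. They can also make trade possible. Keep $\rho$ fixed, and divide buyers into finitely many classes with masses $p_i$ and benefits $r_i\in(0,1)$ from a good-faith purchase. All classes face the same policy, and each evolves by \eqref{eq:dyn} with its own payoffs. Let $\Lambda>1$ be the largest value of $P_G/P_B$ or $P_B/P_G$. Let $H$ be the largest mass of buyers whose benefits lie in a single interval $[u,\Lambda^2u]$.

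\begin{theorem}\label{thm:het}
Fix evidence satisfying \eqref{eq:viable}, $K\ge2$, $\gamma>0$, the buyer classes, and $\eta>0$. There is $h_0>0$ such that the following hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[(a)] On every trajectory along which $x(t)$ converges, $g+f\le H/(1-\rho)+\eta$.
\item[(b)] If $x(0)=1/2$ and a share at least $1-h_0$ of each class are initially followers, some policy gives $g\ge1/(1+2k)$ and $f\le\eta$.
\end{enumerate}
\end{theorem}

With $m$ equal classes and $r_i=\Lambda^{-3i}$ we have $H=1/m$, while the guarantee in (b) does not depend on $m$. At any constant share of good sellers, cautious buyers ignore good ratings and tolerant buyers ignore bad ones. A cycle lets the rating carry information about the current state of the market as well as the seller, and so makes it worth following for everyone. The idea resembles Rahman's \cite{rahman} contracts, in which occasional secret shirking gives a monitor a reason to stay attentive.

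\section{Discussion}

An institution that can change its ratings unobserved is restrained by how quickly its users learn. In our model that restraint can be computed exactly. When buyers learn quickly, no history-dependent or multi-level policy improves on the best stationary outcome. When they learn slowly, the platform profits from inflation, as Chiba-Okabe and Plotkin \cite{cp} anticipated, but the additional profit requires a market that never settles. An analysis of rest points would miss it, along with the possible loss of the buyers' entire surplus.

The results suggest a different reading of platform crackdowns. Along the optimal cycle, a crackdown is part of the same policy as the leniency before it. Near-universal reliance on ratings is also compatible with buyers gaining nothing from the market. The long-run rate of fraud is a better guide to their welfare than either observation.

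Several limitations remain. The populations are infinite, and convergence in the mutation rate is slow, since our error bounds depend on $\log(1/\eps)$. The platform is patient and knows the state of the market. Its commission and evidence are fixed, and evidence does not accumulate for individual sellers. We have not determined what it can attain after trust has collapsed, and for heterogeneous buyers we have bounds rather than the full set of outcomes. Competition between strategic platforms is a natural next problem.

\section{Methods}

Constants in $O(\cdot)$ may depend on the fixed parameters, but not on $\eps$ or on time. In Section~\ref{sec:bound} they are also independent of the policy and the initial state. We write
\[
v=rxa-(1-x)b,\qquad w=rx(1-a)-(1-x)(1-b).
\]
Thus $v=\bar u$, and $w$ is the advantage of always buying over the population average.

\subsection{Geometry of the Evidence}

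By full support, $a=1$ forces $b=1$ and hence $\Delta<0$. Together with \eqref{eq:viable} this gives $0<a^*<1$. A point attaining $a^*$ has $\Delta=0$, since otherwise it could be moved toward $(1,1)$. The polygon $Z$ has points strictly on both sides of the line $\Delta=0$. Its interior therefore contains points with either sign of $\Delta$, as well as the segment $\{(a,\rho a):0<a<a^*\}$.

By linear programming duality there is $\lambda\ge0$ with $a-a^*\le-\lambda\Delta$ on $Z$. It follows that $b-\rho a^*\le-(1+\rho\lambda)\Delta$. Dividing by $a^*$ and $1-\rho a^*$ respectively, and recalling the definition of $\nu$, we obtain $\lambda_1\ge0$ and $\lambda_2>0$ such that on $Z$
\begin{equation}\label{eq:geom}
ka-(1-a)\le-\lambda_1\Delta,\qquad b-\theta(1-b)\le-\lambda_2\Delta,\qquad \Delta\le\nu(1-b).
\end{equation}

\subsection{Market Dynamics: Proof of Theorem~\ref{thm:set}(a)}\label{sec:bound}

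We use the classical method of averaging logarithmic frequencies \cite{hs}, with a separate account of each crash. Since $|\Delta|\le1$ and $|u_s-\bar u|\le1$, each of $x$, $1-x$ and $y_s$ has inflow at least $2^{-K}\eps$ and a bounded per-capita rate of loss. After one unit of time, which we discard, all their logarithms lie in $[-L-O(1),0]$. Let $y_\emptyset$ and $y_{\rm all}$ be the frequencies of never and always buying. Equation~\eqref{eq:dyn} gives
\begin{align}
\tfrac{d}{dt}\log(1-x)&\ge-x\Delta-\eps, & \tfrac{d}{dt}\log x&\le(1-x)\Delta+\eps/x,\label{eq:logx}\\
\tfrac{d}{dt}\log y_\emptyset&\ge-\gamma v-\eps, & \tfrac{d}{dt}\log y_{\rm all}&\ge\gamma w-\eps.\label{eq:logy}
\end{align}
Fix $T$ and let $(g,f,g',f')$ be the averages \eqref{eq:flow}. Put $\zeta=(\log L)/L$, and write $\lesssim$ for an inequality that holds up to $O(\zeta)+O(L/T)$.

Integrating the first inequality of \eqref{eq:logx} and using the first of \eqref{eq:geom} gives $kg\lesssim g'$. Integrating the first inequality of \eqref{eq:logy} gives $f\lesssim rg$.

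\paragraph{A single crash.} Consider the components $J$ of $\{t\in[0,T]:x<1/L\}$ on which $x$ takes a value at most $\eps L$. At most two are cut off by the ends of $[0,T]$. The others are crashes, with $x=1/L$ at both endpoints. Let
\[
F_J=\int_J(1-x)b\,dt,\qquad F'_J=\int_J(1-x)(1-b)\,dt .
\]
In a crash, integrate the second inequality of \eqref{eq:logx} from the last time at which $x=\eps L$ to the end of $J$. With the third inequality of \eqref{eq:geom}, this gives
\[
L-2\log L\le\nu F'_J+|J|/L .
\]
In particular $L=O(|J|)$, so there are finitely many crashes in $[0,T]$, and $\log L=O(\zeta|J|)$. On any of the components, the first inequality of \eqref{eq:logy} gives
\[
\gamma\big(F_J-r|J|/L\big)\le L+O(1)+\eps|J| .
\]
Hence every crash satisfies
\begin{equation}\label{eq:crash}
F'_J\ge L/\nu-O(\zeta|J|),\qquad F_J\le L/\gamma+O(\zeta|J|),
\end{equation}
and a component that is cut off satisfies $F_J\le O(L)+O(\zeta|J|)$. Let $n$ be the number of crashes multiplied by $L/(\nu T)$. Summing the first bound in \eqref{eq:crash} gives $n\lesssim f'$.

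\paragraph{The third inequality.} Let $E$ be the part of $[0,T]$ outside these components. On $E$ we have $\eps/x\le1/L$. The net change of $\log x$ over $E$ is $O(L)$, because its net change over each crash is zero. Thus \eqref{eq:logx} gives $\int_E(1-x)\Delta\,dt\ge-T/L-O(L)$, and by \eqref{eq:geom}
\[
\int_E(1-x)\big(b-\theta(1-b)\big)\,dt\le O(T/L)+O(L).
\]
Each crash adds $F_J-\theta F'_J\le(\mu-\theta)L/\nu+O(\zeta|J|)$. Therefore $f-\theta f'\lesssim(\mu-\theta)n$.

\paragraph{The fourth inequality.} By \eqref{eq:logy}, the function $R=\frac{d}{dt}\log y_{\rm all}-\gamma w+\eps$ is nonnegative. Its integral over $[0,T]$ is $\gamma T(f'-rg')+\eps T+O(L)$. Over a crash,
\[
\int_JR\,dt\ \ge\ -L-O(1)+\gamma F'_J-\gamma r|J|/L\ \ge\ \gamma(1-\mu)L/\nu-O(\zeta|J|).
\]
Summing over crashes and using $R\ge0$ gives $(1-\mu)_+n\lesssim f'-rg'$.

Now let $T\to\infty$ along a sequence defining an outcome, and pass to a subsequence on which the bounded quantity $n$ converges. The outcome satisfies all constraints of $\cP_\gamma$ up to $O(\zeta)$, with $n=0$ if the trajectory has finitely many crashes. Since $\zeta\to0$, compactness gives the claim, uniformly over policies and initial states. \qed

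\subsection{Construction of Cycles: Proof of Theorem~\ref{thm:set}(b)}\label{sec:build}

The platform uses only $\hat G$ and $\hat B$, showing $\hat G$ to the two seller types with probabilities $(\alpha,\beta)\in Z$. Buyers fall into the four groups considered in \cite{masuda}: followers ($D$), those who buy at both ratings ($A$), at neither ($N$), or only at $\hat B$ ($C$). Their total frequencies obey \eqref{eq:dyn} with $1/4$ in place of $2^{-K}$, and
\begin{equation}\label{eq:invert}
(a,b)=(y_A+y_C)(1,1)+(y_D-y_C)(\alpha,\beta).
\end{equation}

We first design the path of the sellers, and then show that buyers allow it. A \emph{plan} is a piecewise constant function $(a(t),b(t))$ together with the resulting solution $x(t)$ of \eqref{eq:dyn}. Along a plan, put
\[
\varphi_N=-v,\qquad \varphi_A=w,\qquad \varphi_C=w-v .
\]
For $s\in\{A,N,C\}$ let $q_s=y_s/y_D$, and let $q=\max_sq_s$.

\begin{lemma}\label{lem}
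Let $Z_0$ be a compact subset of the interior of $Z$, and let $\kappa>0$. There is $h_1>0$, independent of $\eps$, with the following property. Suppose that a plan takes values in $Z_0$, and that for some $M$
\[
\int_{t'}^{t}(\varphi_s+2\kappa)\le M\quad\text{for all }0\le t'\le t\text{ and all }s,
\qquad\qquad e^{\gamma M}\Big(q(0)+\frac{\eps}{\gamma\kappa}\Big)<h_1 .
\]
Then some policy realizes the plan exactly, and $q(t)\le e^{\gamma M}\big(q(0)e^{-\gamma\kappa t}+\eps/(\gamma\kappa)\big)$.
\end{lemma}

\begin{proof}
While $q\le h_1$, let the platform solve \eqref{eq:invert} for $(\alpha,\beta)$. The solution is within $O(q)$ of the planned $(a,b)$. The difference $u_s-u_D$ equals $\varphi_s$ with $(\alpha,\beta)$ in place of $(a,b)$. For small $h_1$ we therefore have $(\alpha,\beta)\in Z$, $y_D\ge1/2$, and $u_s-u_D\le\varphi_s+\kappa$. Hence
\[
\dot q_s=\gamma(u_s-u_D)q_s+\frac{\eps(1-q_s)}{4y_D}\le\gamma(\varphi_s+\kappa)q_s+\eps .
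\]
Since $\int_{t'}^t(\varphi_s+\kappa)\le M-\kappa(t-t')$, variation of constants gives the stated bound. That bound is less than $h_1$, so $q$ never reaches $h_1$.
\end{proof}

\paragraph{Start-up.} In the coordinate $X=\log(x/(1-x))$ the seller equation is
\[
\dot X=\Delta-\eps\sinh X .
\]
In the range $|X|\le\log L$ the last term is $O(\eps L)$. There a plan can \emph{move} $X$ in either direction at a speed bounded away from zero, using two fixed interior points of $Z$. For any fixed $a\in(0,a^*)$, it can also \emph{hold} $X$ constant using the interior point $(a,\rho a-\eps\sinh X)$.

Begin by moving from $x_0$ to $x=1/2$ and holding there with $a=a^*/2$. Since $\rho<r<1$, we have $v>0>w$ during the hold. Lemma~\ref{lem} applies with $\kappa$ and $M$ independent of $\eps$, which determines $h_0$. In finite time the market reaches $X=0$ with $q=O(\eps)$. We restart the clock there.

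From this state the platform can already approach $z_0$. Take $a$ just below $a^*$, and hold at an $x$ for which $rx/(1-x)$ is just below $(1-\rho a)/(1-a)$. Again $v>0>w$, so the lemma applies.

\paragraph{Reduction of the target.} With $n=0$, a vector proportional to $(1,\phi,2k,3k)$ satisfies \eqref{eq:poly} strictly when $\phi>0$ is small. Mixing with it shows that the targets with positive coordinates, strict inequalities and $n<f'$ are dense in $\cP_\gamma$. By compactness it suffices to treat one such target. Constants may now depend on it.

If $f<\theta f'$, take $n=0$. Otherwise $\mu>\theta$ and $n>n_0=(f-\theta f')/(\mu-\theta)$. Since $f-\mu n_0=\theta(f'-n_0)>0$, we may lower $n$ to just above $n_0$. In either case the strict inequalities are preserved and
\begin{equation}\label{eq:rem}
0<f-\mu n<\theta(f'-n).
\end{equation}
If $n>0$, put $t_0=1/(\nu n)$, and let the plan repeat the three stages below. If $n=0$, put $t_0=1$ and repeat only the third.

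\paragraph{Stages I and II: inflation and crackdown.} Choose interior points $(a_1,b_1)$ close to $(1,1)$ and $(a_2,b_2)$ close to a point attaining $\nu$, so that $\Delta_1<0<\Delta_2$. Choose $F$ slightly below $1/\gamma$, and set
\[
t_2=1/\Delta_2,\qquad t_1=(F-b_2t_2)/b_1,\qquad F'=(1-b_1)t_1+(1-b_2)t_2 .
\]
A point attaining $\nu$ has $b\le\rho a^*$, and hence $b/\Delta\le\theta/\nu<1/\gamma$. For close enough choices, therefore, $t_1>0$. Also $F'\ge1/\nu$, and $(F,F')$ is as close as we wish to $(1/\gamma,1/\nu)=t_0(\mu n,n)$. Since $\mu>\theta$, the second inequality of \eqref{eq:geom} gives
\[
0<F-\theta F'\le-\lambda_2(t_1\Delta_1+1),
\]
so $t_1|\Delta_1|>1$.

Stage I starts at $X=0$ and uses $(a_1,b_1)$ for time $t_1L$. Stage II uses $(a_2,b_2)$ until $X$ returns to $0$. For $|X|\le L-\log L$ we have $\dot X=\Delta+O(1/L)$. Thus $X$, which is monotone in each stage, ends stage I between $-L-O(1)$ and $-L+\log L$. In stage II we have $\dot X\ge\Delta_2$, and the stage lasts $t_2L+O(\log L)$. Throughout both stages $x\le1/L$, except for a time $O(\log L)$. The integrand of \eqref{eq:flow} therefore accumulates $L(0,F,0,F')+O(\log L)$.

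\paragraph{Stage III: rebuilding trust.} This stage consists of $\lfloor\sqrt L\rfloor$ identical rounds. In each round:
\begin{itemize}
\item move to $X=\log L$, and hold for time $t_0(g+g')\sqrt L$ with $a=g/(g+g')$;
\item move to $X=-\log L$, and hold for time $t_0(f-\mu n+f'-n)\sqrt L$ with $\rho a=(f-\mu n)/(f-\mu n+f'-n)$;
\item return to $X=0$.
\end{itemize}
Both values of $a$ lie in $(0,a^*)$, by $g'>kg$ and \eqref{eq:rem}. The stage accumulates
\[
Lt_0\,(g,\ f-\mu n,\ g',\ f'-n)+O(\sqrt L\log L),
\]
and every subinterval accumulates its proportional share, up to an error of the same order. The plan is periodic. Its average is as close to the target as we wish, once the choices above are close enough and $\eps$ is small.

\paragraph{Buyers remain followers.} It remains to check the hypothesis of Lemma~\ref{lem}. Measure time in units of $L$, and replace each $\varphi_s$ by its limiting average on each stage. On intervals of at most one period, this changes integrals by $o(1)$. If $n=0$, the resulting functions are the negative constants $f-rg$, $rg'-f'$ and their sum. If $n>0$, their stage integrals are as follows.
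\begin{itemize}
\item For $\varphi_N$, stages I and II give nonnegative amounts with sum $F<1/\gamma$. Stage III gives $-1/\gamma-t_0(rg-f)<-1/\gamma$.
\item For $\varphi_A$, stages I and II give nonpositive amounts with sum $-F'\le-1/\nu$. Stage III gives $t_0(rg'-f'+n)<\min(1/\nu,1/\gamma)$, by the last inequality of \eqref{eq:poly}.
\item For $\varphi_C=\varphi_N+\varphi_A$, stages I and II give at most $F$, separately or together. Stage III gives a negative amount.
\end{itemize}
Each function has a negative integral over a period. Its largest integral over an interval is therefore attained on a union of whole stages, possibly empty, shorter than a period. By the list above, it is less than $1/\gamma$.

These inequalities are strict. Returning to the original plan and time scale, there is thus $\kappa>0$ such that for all small $\eps$ the integral condition of Lemma~\ref{lem} holds with $M=(1/\gamma-\kappa)L$. As $q(0)=O(\eps)$,
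\[
e^{\gamma M}\big(q(0)+\eps/(\gamma\kappa)\big)=O(\eps^{\gamma\kappa})\to0 .
\]
The plan takes values in a fixed compact subset of the interior of $Z$, so the lemma realizes it. \qed

\subsection{Platform Incentives: Proof of Theorem~\ref{thm:opt}}

A maximizer has $g>0$, since $f\le rg$. It has $g'=kg$, since otherwise moving mass from $g'$ to $g$ would preserve \eqref{eq:poly} and raise revenue. It is therefore proportional to $(1,\phi,k,rk+\psi)$ with $\psi\ge0$. Let $\Phi(\psi)$ be the largest $\phi$ allowed by the last two inequalities of \eqref{eq:poly} and $0\le n\le f'$. We must maximize the odds of a sale,
\[
Q(\psi)=\frac{1+\min\{r,\Phi(\psi)\}}{(1+r)k+\psi}.
\]
The numerator is concave and piecewise linear. On each piece $Q$ increases if the slope of the numerator exceeds $Q$, and decreases if it is less. By concavity, once $Q$ decreases it continues to do so.

\emph{Case $\mu\le\theta$.} Here $n=0$ is best, and $\Phi=\theta(rk+\psi)$. Since $\theta<1/k$, we have $Q(0)=Q_0=(1/k+r\theta)/(1+r)>\theta$. Thus $\psi=0$. This also shows that $z_0$ is the unique maximizer on $\cP_\infty$.

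\emph{Case $\mu>\theta$ and $\mu\ge1$.} Here $\mu>\mu_*$. The choice $n=f'$ is best, and $\Phi=\mu(rk+\psi)$. If $k\mu\ge1$, the numerator is constant. Otherwise $Q(0)=(1/k+r\mu)/(1+r)>\mu$. In both cases $\psi=0$ and $\phi=r\min(1,k\mu)>rk\theta$, so $Q>Q_0$.

\emph{Case $\theta<\mu<1$.} In the present normalization $n\le\min\{\psi/(1-\mu),\ rk+\psi\}$, so
\[
\Phi=\min\{rk\theta+\chi\psi,\ \mu(rk+\psi)\},\qquad \chi=\frac{\mu(1-\theta)}{1-\mu}.
\]
The two lines cross at height $rk$. We have $Q(0)=Q_0$, and $\chi-Q_0$ has the sign of $\mu-\mu_*$. If $\mu<\mu_*$, then $\psi=0$. If $\mu>\mu_*$, then $Q$ increases along the first piece, which ends at $\phi=r\min(1,k)$. The next slope is $0$ if $k\ge1$. If $k<1$ it is $\mu$, which is less than the value $Q=(1+rk)/(k+rk/\mu)$ reached there. The end of the first piece is therefore the unique maximizer, and $\psi=(\phi-rk\theta)/\chi$.

This proves (a) and (b). In (c) we have $\mu\ge\max(1,1/k)>\mu_*$, so $\phi=r$, $\psi=0$ and $Q=1/k$. The revenue is $c/(1+k)=ca^*$. The final assertions follow from Theorem~\ref{thm:set} and the uniqueness of the maximizer, since trajectories with finitely many crashes earn at most $\Pi_0+o(1)$. \qed

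\subsection{Social Utility: Proof of Theorem~\ref{thm:remedy}}

(a) On $\cP_\gamma$ we have $g'+f'\ge(1+r)kg$, that is, $g\le(1-\tau_*)(1-f)$. Equality holds exactly when $g'=kg$ and $f'=rg'$. Therefore
\[
g+(1-\tau)f\le1-\tau_*+(\tau_*-\tau)f .
\]
For $\tau>\tau_*$ the unique maximizer has equality and $f=0$, so it is proportional to $(1,0,k,rk)$. This point lies in $\cP_\infty$. It maximizes $g$ and minimizes $f$, so it also maximizes $U^b$ and total surplus. For $\tau<\tau_*$ the bound increases with $f$, and $f\le rg\le r(1-\tau_*)(1-f)$. The outcome of Theorem~\ref{thm:opt}(c) is the only one at which all these inequalities are equalities.

(b) Let mutation be uniform on the enlarged set of strategies. We still have $(a,b)\in Z$, so \eqref{eq:logx} and \eqref{eq:logy} give $g'\ge kg$, $f\le rg$ and $f'\ge rg'$ for every limit of outcomes as $\eps\to0$. Averaging the logarithmic growth rate of the new strategy gives, in the same way,
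\[
rg-f\ge r\alpha_0(g+g')-\beta_0(f+f').
\]
Rearranging and using $g\le g'/k$,
\[
(1-\beta_0)f\le rg'\Big(\frac{1-\alpha_0}{k}-(\alpha_0-\beta_0)\Big)+\beta_0(f'-rg').
\]
By \eqref{eq:binary} the large bracket equals $(1-\beta_0)\theta$. Also $\beta_0\le(1-\beta_0)\theta$, because $\beta_0\le\rho a^*$. Hence $f\le\theta f'$, and the limit lies in $\cP_\infty$. \qed

\subsection{Heterogeneous Buyers: Proof of Theorem~\ref{thm:het}}

(a) Consider any sequence of such trajectories and outcomes with $\eps\to0$. Pass to subsequences, first in time and then in $\eps$, along which the limiting share $x$ and the average purchase probabilities $(a_i,b_i)\in Z$ of each class converge. Equations \eqref{eq:logx} and \eqref{eq:logy} give
\[
x\sum_ip_i(\rho a_i-b_i)\ge0,\qquad (1-x)b_i\le r_ixa_i,\qquad r_ix(1-a_i)\le(1-x)(1-b_i).
\]
On $Z$ we have $a\le\Lambda b$ and $1-b\le\Lambda(1-a)$. A class with $\Lambda r_ix<1-x$ therefore has $a_i=b_i=0$, and a class with $r_ix>\Lambda(1-x)$ has $a_i=b_i=1$. The remaining classes have total mass at most $H$.

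If $x=0$, nobody buys. Otherwise the first inequality shows that the mass $H'$ of classes with $r_ix>\Lambda(1-x)$ satisfies $(1-\rho)H'\le\rho H$. Sales are thus at most $H+H'\le H/(1-\rho)$.

(b) Choose $\bar r$ with $\max_ir_i<\bar r<1$. Take a target proportional to $(1,\phi,k',\bar rk')$, with $k'$ slightly above $k$ and $\phi>0$ small. It satisfies
\[
g>\frac1{1+2k},\qquad f<\eta,\qquad g'>kg,\qquad f<\theta f',\qquad f<r_ig,\qquad f'>r_ig'\quad\text{for all }i.
\]
Repeat a round of stage III with $n=0$ and $t_0=1$, replacing $\log L$ and $\sqrt L$ by constants $X_1$ and $T_1$. Take first $X_1$ and then $T_1$ large. For all small $\eps$, the average of this periodic plan satisfies the same strict inequalities with a fixed margin. For every class, each $\varphi_s$ then has a negative average, so the integral condition of Lemma~\ref{lem} holds with $\kappa$ and $M$ independent of $\eps$. The proof of the lemma is unchanged if \eqref{eq:invert} uses frequencies in the whole population and $q$ is maximized over classes. For small $h_0$ and $\eps$, it realizes the plan. \qed

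\end{document}
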